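# A Randomized Stabilized SQP Method with Almost Quasi-Polynomial Smoothed Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of stabilized sequential quadratic programming (SQP) has a global part and a local part, but does not say how long it takes to pass from one to the other. We bound this transition in the smoothed model of Spielman and Teng.

A nonconvex program with $n$ variables, $m$ constraints and Lipschitz second derivatives is perturbed by adding independent Gaussian affine functions of size $\sigma$ to the objective and to every constraint. No constraint qualification or second-order condition is assumed. Suppose that the $\ell_1$ penalty function exceeds its initial value on a shell around a given ball. Then, except with probability $1/\Lambda$, a randomized method reaches the region in which stabilized SQP converges quadratically to a nondegenerate local minimizer of that function. It uses
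$$\Lambda^{(\log n)^{O(\log\log n)}}$$
evaluations and real arithmetic operations, where $\Lambda$ bounds $m$, $n$, $1/\sigma$ and the size of the data.

For inequality constraints, a feasible starting point and a polynomially large penalty parameter, the limit is a strict local minimizer of the perturbed program itself. A bound of the same form holds for computing an exact local minimizer of a perturbed nonconvex quadratic program with a nonempty bounded feasible region, with no starting point supplied.

**Key words.** Nonlinear programming, stabilized SQP, degeneracy, convexification, nonconvex quadratic programming, smoothed analysis.

**AMS subject classifications.** 65K05, 68Q25, 90C20, 90C30, 90C55, 90C60

## 1. Introduction

We study the work needed to compute a local minimizer of the nonlinear program
$$
\text{(NP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)+\xi^Tx\quad\text{subject to}\quad c_i(x;\theta)=0\ \ (i\in\mathcal E),\quad c_i(x;\theta)\le0\ \ (i\in\mathcal I),
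$$
where $c(x;\theta)=c(x)+Ax+b$ has $m\ge1$ components. The smooth functions $f$ and $c$ are arbitrary, and $\theta=(\xi,A,b)$ is a small Gaussian perturbation. An algorithm sees only the perturbed functions.

Stabilized SQP methods converge rapidly near suitable primal-dual solutions, even if the active constraint gradients are dependent [12, 17, 22, 23]. Gill and Robinson [15] obtained global convergence by combining stabilization with a merit function and a convexification of the exact Hessian. Gill, Kungurtsev and Robinson [14] then proved superlinear convergence of a related method. These results do not bound the work done before fast convergence begins. Methods that have both a complexity bound and a local quadratic rate, such as [7], likewise assume for the latter that the iterates approach a regular solution.

A worst-case bound faces serious obstacles, already for a quadratic program (QP). Approximate KKT points can be found in time polynomial in the reciprocal of the accuracy [24]. However, finding an exact KKT point is CLS-complete [11], finding an accurate second-order point is PLS-hard [18], and finding a point near a local minimizer is NP-hard [1].

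Smoothed analysis [19] asks whether such obstacles survive a small random perturbation. For linear programs, perturbation gives polynomial bounds on conditioning [8, 20]. There are also results for combinatorial problems [2, 3, 10], for low-rank semidefinite programming [4], and for convex and gradient-dominated functions [6]. For general nonlinear programs, almost every perturbation makes the local minimizers nondegenerate [21]. That statement is qualitative, and a union bound over stationary points or active sets loses a factor exponential in $n$. We know of no published bound better than exponential for the smoothed problem (NP).

Theorem 3.1 gives the bound $\Lambda^{O(d)}$ with $d=(\log n)^{O(\log\log n)}$, which we call *almost quasi-polynomial*. It requires bounded derivatives and a confined level set, but no constraint qualification. Its conclusion concerns the $\ell_1$ penalty function in general, and (NP) itself for inequality constraints with a feasible start. Corollary 6.1 treats nonconvex QP over a perturbed polytope. The bound is not polynomial, and its constants are far too large for the algorithm to be practical.

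The proof uses the convexification of [15] as a counting device. Near a stationary point, the problem can be convexified by a change that is negligible outside a subspace of some dimension $k$. The convexified gradient map is injective, so the union bound costs only $\Lambda^{O(k)}$, however many active sets occur nearby. Moreover, a rank deficiency of $q$ in a perturbed Jacobian imposes $q^2$ conditions. Together these facts reduce $k$ to about $\sqrt k$ at a finer scale, and $O(\log\log n)$ such rounds remove all degeneracy.

The paper has seven sections. Section 2 defines the algorithm. Section 3 states the main theorem and shows that the computed point is stable under changes of the data. Section 4 contains the convexification and the resulting volume estimates. Section 5 completes the proof, Section 6 considers quadratic programming, and Section 7 lists some open questions.

### 1.1. Notation and terminology

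The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\theta$ is regarded as a vector. We write $g(x)=\nabla f(x)$, $J=c'(x)+A$ and
$$H(x,y)=\nabla^2f(x)+\textstyle\sum_iy_i\nabla^2c_i(x).$$
Note that $H$ does not depend on $\theta$. The matrix $J_{\mathcal S}$ consists of the rows of $J$ indexed by $\mathcal S$. The number of singular values of $X$ that are at least $\varepsilon$ is $\operatorname{rank}_\varepsilon X$.

A *box of scale $r$* is a set $Q=Q_\xi\times Q_c$ of data, where $Q_\xi$ is a cube of half-width $r$ for $\xi$, and $Q_c$ is a cube of half-width $r^2$ for $(A,b)$.

### 1.2. Background

Fix a penalty parameter $Y\ge1$. Put $l_i=-Y$ for $i\in\mathcal E$ and $l_i=0$ for $i\in\mathcal I$. The $\ell_1$ penalty function is
$$F_\theta(x)=f(x)+\xi^Tx+\textstyle\sum_i\max\{l_ic_i(x;\theta),\,Yc_i(x;\theta)\}.$$

Given $x^*$, let $\mathcal A=\{i:c_i(x^*;\theta)=0\}$. We call $x^*$ a *nondegenerate minimizer with margin $\alpha>0$* if there is a $y^*$ such that $g+\xi+J^Ty^*=0$ and the following conditions hold at $x^*$:

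- $\operatorname{rank}_\alpha J_{\mathcal A}=|\mathcal A|$, and $l_i+\alpha\le y_i^*\le Y-\alpha$ for $i\in\mathcal A$;
- for $i\notin\mathcal A$, either $c_i\le-\alpha$ and $y_i^*=l_i$, or $c_i\ge\alpha$ and $y_i^*=Y$;
- $u^TH(x^*,y^*)u\ge\alpha\|u\|^2$ whenever $J_{\mathcal A}u=0$.

These conditions imply that $x^*$ is a strict local minimizer of $F_\theta$ [13, Chapter 14]. If $x^*$ is also feasible, it is a strict local minimizer of (NP) satisfying linear independence, strict complementarity and second-order sufficiency.

We use the area formula in the following form. If $G$ is a $C^1$ map of $\mathbb R^n$ defined near a Borel set $X$, then
$$\operatorname{vol}G(X)\le\int_X|\det G'(x)|\,dx,\quad\text{with equality if $G$ is injective on $X$.}\tag{1.1}$$
We also use the fact that a $k$-dimensional ball of radius $a$ is covered by $(3a/a')^k$ balls of radius $a'\le a$.

## 2. A Randomized Stabilized SQP Algorithm

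The algorithm first solves a sequence of related problems approximately, ending with the given problem. It then takes stabilized SQP steps. Define the integers
$$\ell=\lceil\log_2(n+1)\rceil,\quad p=1+\lceil\log_2\ell\rceil,\quad h_*=300(41\ell)^p,\quad d=336h_*.\tag{2.1}$$
Thus $d=(\log n)^{O(\log\log n)}$ as $n\to\infty$, and in particular $d=O(n)$.

The inputs are $Y$, a radius $R$, a point $x_0$ with $\|x_0\|\le R$, and an integer $\Lambda\ge d$. Set
$$M=\Lambda^{30},\quad r_j=M^{-j},\quad \delta_*=M^{-7h_*},\quad \mu=\delta_*^{12},\quad\omega=\mu^5,\quad L=\mu^{-3}.\tag{2.2}$$
Note that $r_d=\mu^4$. As $\Lambda>10^6$, numerical constants will be absorbed into powers of $\Lambda$ or $M$ without comment.

### 2.1. Definition of the merit function

Let $\pi_i(s)=l_i$ for $s\le0$, let $\pi_i(s)=Y$ for $s\ge\mu$, and let
$$\pi_i(s)=l_i+(Y-l_i)\big(3(s/\mu)^2-2(s/\mu)^3\big)\quad\text{for }0\le s\le\mu.$$
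The merit function is
$$\Phi_\theta(x)=f(x)+\xi^Tx+\sum_i\int_0^{c_i(x;\theta)}\pi_i(s)\,ds.$$
It satisfies $|\Phi_\theta-F_\theta|\le2mY\mu$. With $y_i=\pi_i(c_i(x;\theta))$ and $D=\operatorname{diag}\big(\pi_i'(c_i(x;\theta))\big)\succeq0$,
$$\nabla\Phi_\theta=g+\xi+J^Ty,\qquad\nabla^2\Phi_\theta=H(x,y)+J^TDJ.\tag{2.3}$$
A linear transition in $\pi_i$ would correspond to quadratic dual regularization with explicit bounds on the multipliers, as suggested in [15, Section 7]. The cubic transition makes the Hessian Lipschitz continuous.

### 2.2. Definition of the new iterate

The *descent procedure* for a function $\Phi$ repeats the following step, using a fixed measurable rule for all choices.

- If $\|\nabla\Phi(x)\|>\omega$, the trial point is $x-\nabla\Phi(x)/L$.
- Otherwise, if $\nabla^2\Phi(x)\not\succeq-\omega I$, the trial point is $x+(\omega/L)u$. Here $\|u\|=1$, $u^T\nabla^2\Phi(x)u<-\omega$ and $u^T\nabla\Phi(x)\le0$.
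- Otherwise the procedure stops.

A trial point is accepted if it has norm at most $R$ and reduces $\Phi$. The procedure also stops at the first rejection, or after $\mu^{-22}$ steps. The vector $u$ may be found by symmetric elimination on $\nabla^2\Phi+\omega I$.

### 2.3. Updating the problem data

Put $T=\Lambda^{-12}r_d^{-2}$, $\gamma=\Lambda^{-4}$ and $T_j=(r_j/r_d)^2$ for $1\le j\le d$. Each $T_j$ is an integer dividing $T$.

For each $t\ge1$ and each $j$ such that $T_j$ divides $t-1$, draw an independent *level-$j$ increment*, uniformly distributed on the box of scale $r_j$ centered at zero. Let $\zeta_t$ be the sum of the increments drawn at time $t$, with $\gamma/T$ subtracted from each $b$-component. This last term slowly relaxes the inequality constraints.

### 2.4. Formal statement of the algorithm

**Algorithm 2.1.**

*Phase 1.* Draw $\tau$ uniformly from $\{1,\dots,T\}$, and draw $\zeta_1,\dots,\zeta_\tau$. For $0\le t\le\tau$ put
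$$\theta_t=\theta-\textstyle\sum_{s=t+1}^\tau\zeta_s,\qquad\Phi_t=\Phi_{\theta_t}.$$
For $t=1,\dots,\tau$, obtain $x_t$ by applying the descent procedure to $\Phi_t$, starting from whichever of $x_0,\dots,x_{t-1}$ has the least value of $\Phi_t$.

*Phase 2.* Put $x=x_\tau$, $y_i=\pi_i(c_i(x;\theta))$ and $\mathcal A=\{i:|c_i(x;\theta)|\le\delta_*/2\}$. Keep $\mathcal A$ and the multipliers outside $\mathcal A$ fixed. For $v=(x,y_{\mathcal A})$ define
$$\Psi(v)=\big(g+\xi+J^Ty,\ c_{\mathcal A}(x;\theta)\big).$$
Repeat the stabilized SQP step $v\leftarrow v+\Delta v$, where
$$\begin{pmatrix}H(x,y)&J_{\mathcal A}^T\\J_{\mathcal A}&-\mu^RI\end{pmatrix}\Delta v=-\Psi(v),\qquad\mu^R=\|\Psi(v)\|.\tag{2.4}$$

The intermediate problems differ from the given one by known affine functions, so $\theta$ itself need not be known. Equation (2.4) is the usual stabilized system on an identified active set [15, 23]. Operations are counted in the real-number model, with square roots and uniform sampling allowed.

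## 3. Convergence

**Assumption 3.1.** The entries of $\theta$ are independent $N(0,\sigma^2)$ variables, with $0<\sigma\le1$. The functions $f$ and $c$ and the inputs of the algorithm do not depend on $\theta$.

**Assumption 3.2.** On the ball $\|x\|\le R+1$, the functions $f$ and $c_i$ are twice continuously differentiable. Their values, gradients and Hessians have norm at most $\Lambda$, and their Hessians are $\Lambda$-Lipschitz. In addition,
$$\Lambda\ge\max\{m,n,d,R+1,1/\sigma\}\quad\text{and}\quad1\le Y\le\Lambda^{10}.$$

The instance $\theta$ is called *confined* if $F_\theta(x)\ge F_\theta(x_0)+1/\Lambda$ whenever $R\le\|x\|\le R+1$.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold. Phase 1 uses at most $\Lambda^{240d}$ evaluations of the functions and their first two derivatives, and $\Lambda^{O(d)}$ arithmetic operations. Outside an event of probability at most $1/\Lambda$, taken over $\theta$ and the choices of the algorithm, the following statements hold whenever $\theta$ is confined.*

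*(i) The Phase 2 iterates converge Q-quadratically to $(x^*,y^*_{\mathcal A})$, where $x^*$ is a nondegenerate minimizer of $F_\theta$ with margin $\Lambda^{-3d}$. The error after $k$ steps is at most $2^{-2^k}$.*

*(ii) If also $\mathcal E=\emptyset$, $Y=\Lambda^{10}$ and $x_0$ is feasible for* (NP)*, then $x^*$ is feasible and is a strict local minimizer of* (NP)*.*

Accuracy $\epsilon$ therefore requires $\Lambda^{O(d)}+O(\log\log(1/\epsilon))$ iterations. The proof is completed in Section 5.

We use the following consequences of Assumption 3.2 throughout. The dimension of $\theta$ is at most $2\Lambda^2$. If $\|x\|\le R+1$, $\|y\|_\infty\le Y+1$ and $\|\theta\|\le\Lambda^2$, then $\|x\|$, $\|y\|$, $\|J\|$, $\|H\|$ and $|\Phi_\theta|$ are at most $M$. On the same set, $J$ is $M$-Lipschitz in $x$, and $H$ is $M$-Lipschitz in each argument. Also, $0\le\pi_i'\le3Y/\mu$, and $\pi_i'$ is $12Y/\mu^2$-Lipschitz. Hence $L$ bounds $\|\nabla\Phi_\theta\|$, $\|\nabla^2\Phi_\theta\|$ and the Lipschitz constant of $\nabla^2\Phi_\theta$.

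**Lemma 3.1.** *If $\theta$ is confined and $\|\theta\|\le\Lambda^2$, then $x=x_\tau$ satisfies*
$$\|x\|\le R,\qquad\|\nabla\Phi_\theta(x)\|\le\omega,\qquad\nabla^2\Phi_\theta(x)\succeq-\omega I.\tag{3.1}$$

**Proof.** The last stage has $\theta_\tau=\theta$ and starts at a value no greater than $\Phi_\theta(x_0)$. Each trial step has length at most one. By Taylor's theorem it reduces $\Phi_\theta$ by at least
$$\min\{\omega^2/(2L),\ \omega^3/(3L^2)\}=\mu^{21}/3.$$
At the trial point, $F_\theta\le F_\theta(x_0)+4mY\mu<F_\theta(x_0)+1/\Lambda$. Confinement then shows that the point has norm less than $R$, so it is accepted. There can be at most $6M\mu^{-21}<\mu^{-22}$ such steps, so the procedure stops with (3.1). ∎

It is convenient to analyze a *forward model*. In this model, $\theta_0$ has distribution $N(0,\sigma^2I)$ and is independent of $\tau$ and the increments. We set $\theta_t=\theta_{t-1}+\zeta_t$, generate $x_t$ as in Phase 1 for all $t\le T+1$, and regard $\theta_\tau$ as the instance. Then $x_t$ is independent of later increments.

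There are at most $2\Lambda^{-12}r_j^{-2}$ increments of level $j$. Let $a_t$ be the sum of $r_j^2$ over the levels drawn at time $t$. Then
$$\mathbb E\|\xi_t-\xi_0\|^2\le\Lambda^{-10},\qquad\textstyle\sum_{t\le T+1}a_t\le2\Lambda^{-11}.\tag{3.2}$$

**Lemma 3.2.** *The probability of any event concerning the instance and the run up to time $\tau$ differs by at most $\Lambda^{-2}$ between Algorithm 2.1 and the forward model.*

**Proof.** Condition on $\tau$ and the increments, and put $z=\sum_{s\le\tau}\zeta_s$. The run is a function of $\theta_0$, whose two distributions are $N(-z,\sigma^2I)$ and $N(0,\sigma^2I)$. Their total variation distance is at most $\|z\|/(2\sigma)$. By (3.2),
$$\mathbb E\|z\|\le\Lambda^{-5}+3\Lambda^{-10}+\sqrt m\,\gamma\le\Lambda^{-3},$$
and $1/\sigma\le\Lambda$. ∎

The rest of this section concerns the forward model. The next lemma plays the role of the isolation arguments of [3], but applies to the output of a local method. Its use of a martingale of linear perturbations is similar in spirit to stochastic localization [9].

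Let $\bar x_j$ be the iterate with index $T_j\lfloor(\tau-1)/T_j\rfloor$. It is the last iterate computed before the most recent level-$j$ increment.

**Lemma 3.3.** *With probability at least $1-\Lambda^{-2}$, the inequality $\|x_\tau-\bar x_j\|\le Mr_j/2$ holds for all $1\le j\le d$.*

**Proof.** Define $V_t=mY\sum_{s\le t}(\Lambda^2a_s+\gamma/T)$, so that $V_{T+1}\le Y$. As $|\pi_i|\le Y$, for $s\le t$ and $\|x\|\le R$ we have
$$|\Phi_t(x)-\Phi_s(x)-(\xi_t-\xi_s)^Tx|\le V_t-V_s.\tag{3.3}$$
The choice of starting points gives $\Phi_t(x_t)\le\Phi_t(x_s)$ for $s\le t$. The increments of $\xi$ have mean zero, so the sequence $u_t=\mathbb E\Phi_t(x_t)-3V_t$ is nonincreasing. Also $\mathbb E\|\theta_t\|\le2\Lambda$, which gives $\mathbb E|\Phi_t(x_t)|\le3Y\Lambda^3$ and $u_0-u_{T+1}\le7\Lambda^{13}$.

Fix $j$ and an integer $i$ with $0\le i<T/T_j$. Put $s=iT_j$ and $s'=(i+1)T_j+1$, and take any $t$ with $s<t<s'$. The quantities
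$$\alpha=\Phi_t(x_s)-\Phi_t(x_t),\qquad\beta=\Phi_{s'}(x_t)-\Phi_{s'}(x_{s'})$$
are nonnegative. By (3.3),
$$\beta\ge\Phi_{s'}(x_t)-\Phi_{s'}(x_s)\ge-\alpha+(\xi_{s'}-\xi_t)^T(x_t-x_s)-2(V_{s'}-V_t),$$
and
$$\mathbb E(\alpha+\beta)\le\mathbb E\Phi_s(x_s)-\mathbb E\Phi_{s'}(x_{s'})+V_{s'}-V_s.$$
It follows that
$$\mathbb E\big[(\xi_{s'}-\xi_t)^T(x_t-x_s)\big]_+\le u_s-u_{s'}.$$

The vector $\xi_{s'}-\xi_t$ is independent of $x_t-x_s$ and includes the level-$j$ increment drawn at time $s'$. Keep the one entry of that increment that multiplies the largest entry of $x_t-x_s$, and average out the rest. By Jensen's inequality, the left-hand side is at least $(r_j/4)\,\mathbb E\|x_t-x_s\|_\infty$.

The intervals $[s,s']$ cover each time step at most twice. Averaging over $\tau$ therefore gives
$$\mathbb E\|x_\tau-\bar x_j\|\le\frac{4\sqrt n}{r_j}\cdot\frac{2T_j}{T}\cdot7\Lambda^{13}\le\Lambda^{26}r_j.$$
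Markov's inequality and a union bound over $d\le\Lambda$ levels complete the proof. ∎

**Definition 3.1.** A Borel set $\mathcal S$ of pairs $(x,\theta)$ is *thin at level $j$* if the following holds for every box $Q$ of scale $r_j$ and every ball of radius $Mr_j$. The fraction of $\theta\in Q$ for which $(x,\theta)\in\mathcal S$ for some $x$ in the ball is at most $1/M$.

Condition on $\tau$, $\theta_0$ and every increment except the most recent one of level $j$. Then $\bar x_j$ is fixed, and $\theta_\tau$ is uniform on a box of scale $r_j$. Hence, if $\mathcal S$ is thin at level $j$,
$$\mathbb P\{(x,\theta_\tau)\in\mathcal S\text{ for some $x$ with }\|x-\bar x_j\|\le Mr_j\}\le1/M.\tag{3.4}$$

**Lemma 3.4.** *The pairs $(x,\theta)$ that satisfy* (3.1)*, $\|\theta\|\le\Lambda^2$ and $\lambda_{\min}(\nabla^2\Phi_\theta(x))\le M^{-4}$ form a set that is thin at level $d$.*

**Proof.** Fix the box, the ball and $(A,b)$. If there is such a pair, choose one, $(\hat x,\hat\xi)$, and let $u$ be a unit eigenvector for the least eigenvalue of its Hessian. That eigenvalue has magnitude at most $M^{-4}$. For any other such pair $(x,\xi)$, Taylor's theorem gives
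$$|u^T(\xi-\hat\xi)|\le2\omega+M^{-4}(2Mr_d)+\tfrac12L(2Mr_d)^2\le3M^{-3}r_d.$$
This slab occupies a fraction at most $3\sqrt nM^{-3}\le1/M$ of $Q_\xi$. ∎

**Lemma 3.5.** *If $\mathcal E=\emptyset$ and $Y=\Lambda^{10}$, then*
$$\mathbb P\{c(x_0;\theta_0)\le0\ \text{ and }\ \max_ic_i(x_\tau;\theta_\tau)\ge2\mu\}\le\Lambda^{-2}.$$

**Proof.** Each penalty term is now nonnegative and nondecreasing in $c_i$. Note that $\gamma/T\le\mu$. If $c_i\ge2\mu$, then subtracting $\gamma/T$ from $b_i$ reduces the $i$th term by $Y\gamma/T$. Thus
$$\Phi_{t+1}(x_{t+1})\le\Phi_t(x_t)+(\xi_{t+1}-\xi_t)^Tx_t+mY\Lambda^2a_{t+1}-\frac{Y\gamma}T\,\mathbf 1\{\max_ic_i(x_t;\theta_t)\ge2\mu\}.$$
Sum over $0\le t\le T$, and take expectations on the event $c(x_0;\theta_0)\le0$. This event is determined at time zero, and on it the initial penalty terms vanish. The expected total decrease of the merit function on this event is therefore at most $2\Lambda+4\Lambda^2$. By (3.2), the required probability is at most
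$$(5\Lambda^2+2Y\Lambda^{-8})/(Y\gamma)=7\Lambda^{-4}.\qquad∎$$

## 4. Convexification and the Volume of Degenerate Instances

This section is deterministic. Call $(x,\theta)$ a *stationary pair* if
$$\|x\|\le R+\tfrac12,\qquad\|\theta\|\le\Lambda^2,\qquad\nabla\Phi_\theta(x)=0,\qquad\nabla^2\Phi_\theta(x)\succeq0.$$
For such a pair, $c$, $J$, $y$ and $D$ denote the quantities in (2.3). For $\delta\ge\mu$, define the nearly active and strongly active sets
$$\mathcal N_\delta=\{i:|c_i|\le\delta\},\qquad\mathcal P_\delta=\{i:l_i+\delta\le y_i\le Y-\delta\}.$$
Every $i\in\mathcal P_\delta$ has $0<c_i<\mu$, so $\mathcal P_\delta\subseteq\mathcal N_\delta$. Also, $D_{ii}=0$ outside $\mathcal N_\delta$.

Order the constraints by increasing $|c_i|$, and separately by decreasing $\min\{y_i-l_i,Y-y_i\}$, with ties broken by index. The $2m$ nonempty initial segments of these orderings are the *leading sets*. They depend only on the vector $c$, and include every nonempty $\mathcal N_\delta$ and $\mathcal P_\delta$.

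**Definition 4.1.** The *index* and *defect* of a stationary pair are
$$\operatorname{ind}(\delta,\varepsilon)=\min\{n,|\mathcal N_\delta|\}-\operatorname{rank}_\varepsilon J_{\mathcal P_\delta},$$
$$\operatorname{def}(\varepsilon)=\max_{\mathcal L\text{ leading}}\big(\min\{n,|\mathcal L|\}-\operatorname{rank}_\varepsilon J_{\mathcal L}\big).$$

The index lies between $0$ and $n$ and is nondecreasing in both arguments. The truncation at $n$ is essential: the index can be zero at a vertex with many nearly active constraints.

For the rest of the section, fix an integer $k\ge0$ and positive numbers $\delta,\varepsilon,r$ with
$$\delta,\varepsilon\le1,\qquad\delta\varepsilon\ge M^{15}r,\qquad r^2\ge\mu.\tag{4.1}$$
Fix a box $Q$ of scale $r$ and a ball of radius $Mr$. Let $\mathcal S$ be the set of stationary pairs with $\theta\in Q$, $x$ in the ball, and $\operatorname{ind}(\delta,\varepsilon)\le k$. Let $Q_\xi^+$ be the cube concentric with $Q_\xi$ of half-width $r+r/(2n)$.

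**Lemma 4.1.** *Let $(x,\theta)$ and $(\hat x,\hat\theta)$ belong to $\mathcal S$. Let hats denote quantities of the second pair, and let $\mathcal N$ and $\mathcal P$ be its sets $\mathcal N_\delta$ and $\mathcal P_\delta$. Then*
$$\|\hat J^T(y-\hat y)\|\le M^3r,\qquad y_i=\hat y_i\ \ (i\notin\mathcal N),\qquad\|\hat J_{\mathcal P}(x-\hat x)\|\le M^{-8}\varepsilon r.$$

**Proof.** We have $\|x-\hat x\|\le2Mr$ and $\|\xi-\hat\xi\|\le2Mr$, while $\|A-\hat A\|$ and $\|b-\hat b\|$ are at most $2Mr^2$. Subtracting the stationarity equations gives
$$\|\hat J^T(y-\hat y)\|\le\|\xi-\hat\xi\|+M\|x-\hat x\|+M\|A-\hat A\|\le M^3r.$$
Taylor's theorem gives
$$\|c-\hat c-\hat J(x-\hat x)\|\le M^4r^2.\tag{4.2}$$
In particular $\|c-\hat c\|\le M^3r<\delta-\mu$. For $i\notin\mathcal N$, the values $c_i$ and $\hat c_i$ therefore lie on the same side of $[0,\mu]$, and $y_i=\hat y_i$.

The two displayed estimates imply that
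$$\textstyle\sum_i(y_i-\hat y_i)(c_i-\hat c_i)\le M^6r^2,$$
and every term is nonnegative because $\pi_i$ is nondecreasing. Let $i\in\mathcal P$. Either $|c_i-\hat c_i|\le\mu$, or $c_i\notin[0,\mu]$ and so $|y_i-\hat y_i|\ge\delta$. In both cases $|c_i-\hat c_i|\le M^6r^2/\delta$. By (4.2) and (4.1),
$$\|\hat J_{\mathcal P}(x-\hat x)\|\le M^7r^2/\delta\le M^{-8}\varepsilon r.\qquad∎$$

As in [15, Section 4], the next result convexifies the Hessian by adding a large multiple of a projector onto constraint normals.

**Theorem 4.1.** *The set $\mathcal S$ can be partitioned into at most $M^{7k}$ Borel classes. For each class there are a matrix $B\succ0$ with $\|B\|\le2M^6$ and a closed set $\mathcal W\subset\mathbb R^n\times\mathbb R^m$ with the following properties.*

*(i) Every pair in the class satisfies $H(x,y)\preceq B$, and $(x,y')\in\mathcal W$ whenever $\|y'-y\|\le r$.*

*(ii) Take any $(A,b)$ and any nondecreasing $C^1$ functions $\tilde\pi_i$. Define $\tilde y$ and $\tilde D$ as in* (2.3)*, with $\tilde\pi_i$ in place of $\pi_i$, and put*
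$$X=\{x:(x,\tilde y)\in\mathcal W,\ -(g+J^T\tilde y)\in Q_\xi^+\}.$$
*Then*
$$\int_X\det(B+J^T\tilde DJ)\,dx\le3M^{9k}(2r)^n.\tag{4.3}$$

**Proof.** We construct the classes, together with a representative $(\hat x,\hat\theta)$, an orthogonal projector $\Pi$ and a multiplier set $\mathcal Y$ for each. The sets $\mathcal N$ and $\mathcal P$ belong to the representative. Put $\eta=M^{-3}$ and $E=3\eta I+M^6\Pi$. The construction will ensure that
$$H(x,y)\preceq B\preceq H(x,y)+E\quad\text{if }\|x-\hat x\|\le2Mr\text{ and }y\in\mathcal Y.\tag{4.4}$$

*Case 1: some pair in $\mathcal S$ has $|\mathcal N_\delta|\ge n$.* Use a single class, represented by that pair. Take $\Pi=I$, $B=MI$ and $\mathcal Y=\{y:\|y\|_\infty\le Y+1\}$. Then (4.4) holds.

*Case 2: every pair in $\mathcal S$ has $|\mathcal N_\delta|<n$.* First apply Lemma 4.1 with any one fixed pair. Each difference $y-\hat y$ is supported on $\mathcal N$. It lies within $M^3r/\varepsilon\le M^{-12}$ of a fixed subspace of dimension
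$$|\mathcal N|-\operatorname{rank}_\varepsilon\hat J_{\mathcal N}\le k.$$
As $\|y-\hat y\|\le2M$, we can partition $\mathcal S$ into at most $M^{7k}$ classes whose multiplier sets have diameter at most $M^{-5}$.

Now choose a representative of each class. Let $\Pi$ project onto the range of $\hat J_{\mathcal N}^T$, and set
$$\mathcal Y=\{y:\|y-\hat y\|\le2M^{-5}\},\qquad B=\hat H+2\eta I+M^6\Pi.$$
The second-order condition shows that $\hat H$ is positive semidefinite on the null space of $\Pi$. For $u=u_0+u_1$ with $u_1=\Pi u$, it follows that
$$u^T\hat Hu\ge-2M\|u_0\|\|u_1\|-M\|u_1\|^2\ge-\eta\|u_0\|^2-M^6\|u_1\|^2.$$
Hence $B\succeq\eta I$. On the set in (4.4) we have $\|H(x,y)-\hat H\|\le\eta$, which proves (4.4).

In either case, let $\Pi_0$ project onto the span of the right singular vectors of $\hat J_{\mathcal P}$ with singular values at least $\varepsilon$. The bound on the index shows that $\Pi-\Pi_0$ is a projector of rank at most $k$. Define
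$$\mathcal D=\{x:\|x-\hat x\|\le2Mr,\ \|\Pi_0(x-\hat x)\|\le M^{-8}r\},\qquad\mathcal W=\mathcal D\times\mathcal Y.$$
Part (i) follows from Lemma 4.1 and (4.4).

For part (ii), consider the map
$$G(x)=g+J^T\tilde y+E(x-\hat x).$$
On $X$ its derivative satisfies $G'=H+E+J^T\tilde DJ\succeq B+J^T\tilde DJ$.

By (4.4), for every $y\in\mathcal Y$ the function
$$f(x)+y^Tc(x;\theta)+\tfrac12(x-\hat x)^TE(x-\hat x)$$
is strictly convex on $\|x-\hat x\|\le2Mr$. Take distinct $x,x'\in X$ with multipliers $\tilde y,\tilde y'$. Adding the gradient inequalities for the two corresponding functions gives
$$(G(x)-G(x'))^T(x-x')>(\tilde y-\tilde y')^T\big(c(x;\theta)-c(x';\theta)\big)\ge0.$$
Thus $G$ is injective on $X$. By (1.1), the integral in (4.3) is at most $\operatorname{vol}G(X)$.

For $x\in\mathcal D$, the vector $E(x-\hat x)$ is within $7M^{-2}r\le r/(4n)$ of $M^6(\Pi-\Pi_0)(x-\hat x)$. The latter vector lies in a ball of dimension at most $k$ and radius $2M^7r$, which is covered by $M^{9k}$ balls of radius $r/(4n)$. Therefore $G(X)$ is covered by $M^{9k}$ cubes of half-width $r(1+1/n)$. This proves (4.3). ∎

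We need one standard fact from rank-revealing factorization (cf. [16]). Let $\sigma_q$ denote the $q$th largest singular value.

**Lemma 4.2.** *If $G$ is $t\times t$ and $1\le q\le t$, then some $q\times q$ submatrix of $G$ has least singular value at least $\sigma_q(G)/t^2$.*

**Proof.** Let the columns of $V$ be the first $q$ right singular vectors. Choose $q$ rows of $V$ whose submatrix $V_1$ has the largest absolute determinant. By Cramer's rule, the entries of $VV_1^{-1}$ have magnitude at most one, so $\|V_1^{-1}\|\le t$. The corresponding $q$ columns of $G$ thus have least singular value at least $\sigma_q(G)/t$. Apply the same argument to their transpose to select $q$ rows. ∎

The proof of part (i) below compares Jacobian determinants with those of a convex test function, as in the Alexandrov–Bakelman–Pucci method [5].

**Theorem 4.2.** *Let $q\ge1$ be an integer, and let $\delta'\ge\mu$ and $\varepsilon'>0$. The fraction of $\theta\in Q$ that occur in a pair of $\mathcal S$ with the stated property is at most:*

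*(i) $3M^{16k}\big(M^{11}\delta'/(r\varepsilon^2)\big)^q$, for the property $\operatorname{rank}_\varepsilon J_{\mathcal N_{\delta'}}\ge|\mathcal P_{\delta'}|+q$;*

*(ii) $M^{16k}\big(M^9\varepsilon'/r^2\big)^{q^2}$, for the property $\operatorname{def}(\varepsilon')\ge q$;*

*(iii) $M^{16k+2}\delta'/r^2$, for the property $|\mathcal N_{\delta'}|>n$.*

**Proof.** Work with one class of Theorem 4.1. At a stationary pair, $\xi=-(g+J^Ty)$ is a function of $(x,A,b)$. Let $Z$ be the set of triples $(x,A,b)$ arising from pairs in the class that have the property in question.

Put $W=B+J^TDJ$ and $w=\det W$. On $Z$ we have $0\preceq H+J^TDJ\preceq W$. By (1.1) and Fubini's theorem, the volume of the corresponding data $\theta$ is at most
$$\int_Zw\,dx\,dA\,db.\tag{4.5}$$
We bound this integral and then multiply by $M^{7k}$.

*Part (i).* Put $\rho=M^{-4}r$ and $\beta(s)=\min\{1,\max\{0,2-|s|/\delta'\}\}$. Define $\tilde\pi_i=\pi_i+\chi_i$, where $\chi_i(-\infty)=0$ and
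$$\chi_i'(s)=\frac\rho{\delta'}\Big(\beta(s)+\pi_i'(s)\big[\beta(\pi_i(s)-l_i)+\beta(Y-\pi_i(s))\big]\Big).$$
Then $0\le\chi_i\le6\rho$. Consequently $\|\tilde y-y\|\le r$ and $\|J^T(\tilde y-y)\|\le r/(2n)$ on $Z$. Each section of $Z$ with $(A,b)$ fixed is therefore contained in the set $X$ of Theorem 4.1.

At a point of $Z$, write $\mathcal N=\mathcal N_{\delta'}$, $\mathcal P=\mathcal P_{\delta'}$ and $\tilde W=B+J^T\tilde DJ\succeq W$. There is a $q$-dimensional subspace on which $J_{\mathcal P}u=0$ and $\|J_{\mathcal N}u\|\ge\varepsilon\|u\|$. For $i\notin\mathcal P$ we have
$$\tilde D_{ii}\ge(\rho/\delta')\big(D_{ii}+\mathbf 1\{i\in\mathcal N\}\big).$$
On that subspace, therefore,
$$u^T\tilde Wu\ge\frac\rho{\delta'}\big(\varepsilon^2\|u\|^2+u^TJ^TDJu\big)\ge\frac{r\varepsilon^2}{M^{11}\delta'}\,u^TWu.$$
By the Courant–Fischer theorem, $\det\tilde W\ge\big(r\varepsilon^2/(M^{11}\delta')\big)^qw$. Now apply (4.3).

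*Part (ii).* Let $Q_c^+$ be the cube concentric with $Q_c$ of half-width $r^2(1+1/M)$. Let $Z^+$ consist of the triples with $(A,b)\in Q_c^+$, $(x,y)\in\mathcal W$ and $-(g+J^Ty)\in Q_\xi^+$. By (4.3) with $\tilde\pi=\pi$,
$$\int_{Z^+}w\le9M^{9k}\operatorname{vol}Q.\tag{4.6}$$
For fixed $x$, change variables from $(A,b)$ to the values $(J,c)$. This change has determinant one. The vector $c$ determines $y$, $D$ and the leading sets.

At a point of $Z$, some leading set $\mathcal L$ has $\operatorname{rank}_{\varepsilon'}J_{\mathcal L}\le t-q$, where $t=\min\{n,|\mathcal L|\}$. The submatrix $S$ formed by the first $t$ rows and columns of $J_{\mathcal L}$ then has $q$ singular values below $\varepsilon'$. Outside a null set, $S$ is nonsingular.

By Lemma 4.2, some $q\times q$ submatrix of $S^{-1}$ has an inverse of norm at most $n^2\varepsilon'$. That inverse is the Schur complement associated with a $q\times q$ block of $S$. Hence this block lies within $n^2\varepsilon'$ of a matrix determined by the other entries of $J$.

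There are at most $2m(mn)^q$ choices for the leading set and the position of the block. Fix one choice, and let $Z'$ be the corresponding part of $Z$. Consider a fiber obtained by fixing $x$, $c$ and all entries of $J$ outside the block. Its intersection with $Z'$ has volume at most $(2n^2\varepsilon')^{q^2}$.

Put $\rho=M^{-4}r^2$. Changing each entry of the block by at most $\rho$ leaves $x$ and $y$ fixed. It changes each entry of $A$, $b$ and $g+J^Ty$ by at most $M^2\rho$. Hence, within the fiber, the cube of half-width $\rho$ about any point of $Z'$ is contained in $Z^+$.

By the matrix determinant lemma, $w$ is a convex quadratic function of each row of $J$ separately. Its value at the center of such a cube is thus at most its mean over the cube. Integrating over the fiber, and then over the other variables, gives
$$\int_{Z'}w\le(n^2\varepsilon'/\rho)^{q^2}\int_{Z^+}w.$$
Summing over the choices and using (4.6) proves part (ii).

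*Part (iii).* Let $w_i$ be the determinant $w$ with $D_{ii}$ replaced by zero, and let $J_i$ be the $i$th row of $J$. Then
$$w_i/w=1-D_{ii}J_iW^{-1}J_i^T,\qquad\textstyle\sum_iD_{ii}J_iW^{-1}J_i^T\le n.$$
If $|\mathcal N_{\delta'}|>n$, it follows that $w\le(n+1)w_i$ for some $i\in\mathcal N_{\delta'}$.

For each $i$, change variables from $b_i$ to $s=c_i\in[-\delta',\delta']$. Fix $s$, $A$ and the other entries of $b$. Apply (4.3) with $\tilde\pi_i$ equal to the constant $\pi_i(s)$ and the other functions $\pi_j$ unchanged; the value of $b_i$ is then irrelevant. The integral of $w_i$ with respect to $x$ is at most $3M^{9k}(2r)^n$. Hence (4.5) is at most
$$3m(n+1)M^{9k}(\delta'/r^2)\operatorname{vol}Q,$$
which proves part (iii). ∎

## 5. Transition to Quadratic Convergence

### 5.1. Reduction of the index

**Theorem 5.1.** *There are fewer than $d$ sets, each thin at some level, such that every stationary pair outside their union satisfies*
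$$\mathcal P_{\delta_*}=\mathcal N_{\delta_*}\qquad\text{and}\qquad\operatorname{rank}_{\delta_*}J_{\mathcal P_{\delta_*}}=|\mathcal P_{\delta_*}|.\tag{5.1}$$

**Proof.** We remove thin sets in rounds. A round begins with integers $h\ge300$ and $k\le n$ such that every remaining pair has
$$\operatorname{ind}(M^{-h},M^{-h})\le k.\tag{5.2}$$
Initially $h=300$ and $k=n$. Every scale $r$ used below is one of the $r_j$ and is at least $M^{-3h_*}$, so $r^2\ge\mu$.

Put $\varepsilon=M^{-8h}$ and $e=\lfloor\sqrt k/4\rfloor$. Apply Theorem 4.2(ii) to (5.2), with $r=M^{-3h}$, $\varepsilon'=\varepsilon$ and $q=e+1$. As $16q^2>k$, the fraction is at most $M^{16k-300q^2}\le1/M$. After removing this thin set, we have $\operatorname{def}(\varepsilon)\le e$.

Next define
$$\delta_s=M^{-h}\varepsilon^{5s},\qquad k_0=k,\qquad k_{s+1}=\lfloor k_s/4\rfloor+2e.$$
We arrange by induction that $\operatorname{ind}(\delta_s,\varepsilon)\le k_s$ for $0\le s\le\ell$. For $s=0$ this follows from (5.2).

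Given the bound for $s$, apply Theorem 4.2(i) with $r=\delta_s\varepsilon^2$, $\delta'=\delta_{s+1}$ and $q=\lfloor k_s/4\rfloor+1$. Condition (4.1) holds, and the fraction is at most $3M^{16k_s}(M^{11}\varepsilon)^q\le1/M$. Remove this thin set. For the remaining pairs, the sets $\mathcal N=\mathcal N_{\delta_{s+1}}$ and $\mathcal P=\mathcal P_{\delta_{s+1}}$ satisfy
$$\operatorname{rank}_\varepsilon J_{\mathcal N}\le\min\{n,|\mathcal P|\}+\lfloor k_s/4\rfloor.$$
Using the bound on the defect for both sets gives
$$\operatorname{ind}(\delta_{s+1},\varepsilon)\le(\operatorname{rank}_\varepsilon J_{\mathcal N}+e)-(\min\{n,|\mathcal P|\}-e)\le k_{s+1}.$$

Now $k_\ell\le4^{-\ell}k+8e/3<3e+1$ and $\delta_\ell\ge M^{-41\ell h}$. The round therefore ends with (5.2) valid for the new values
$$h\leftarrow41\ell h,\qquad k\leftarrow3\lfloor\sqrt k/4\rfloor\le\sqrt k.$$
After $p-1$ rounds we have $k\le n^{1/\ell}<2$. After $p$ rounds we have $k=0$ and $h=h_*$.

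Finally, apply Theorem 4.2(iii) with $k=0$, $r=M^{-3h_*}$ and $\delta'=\delta_*$. The fraction is at most $M^{2-h_*}\le1/M$. The remaining pairs have $|\mathcal N_{\delta_*}|\le n$ and $\operatorname{ind}(\delta_*,\delta_*)=0$, which imply (5.1). In all, $p(\ell+1)+1<d$ sets have been removed. ∎

### 5.2. The local iteration

**Lemma 5.1.** *Let $(x^\circ,\theta)$ be a stationary pair that satisfies* (5.1) *and $\nabla^2\Phi_\theta(x^\circ)\succeq\frac12M^{-4}I$. If $\|x_\tau-x^\circ\|\le2M^4\omega$, then conclusion (i) of Theorem 3.1 holds, and $\|x^*-x_\tau\|\le3\delta_*^8$.*

**Proof.** Write $\delta=\delta_*$. The set $\mathcal A$ chosen in Phase 2 equals $\mathcal P_\delta$, and the fixed multipliers agree with those at $x^\circ$. As $\pi_i'\le3Y/\mu$, the initial Phase 2 point is within $\delta^8$ of $v^\circ=(x^\circ,y^\circ_{\mathcal A})$. Also,
$$\|\Psi(v^\circ)\|\le\sqrt m\,\mu\le\delta^{11}.$$

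Let $K(v)=\Psi'(v)$. At $v^\circ$, the Hessian $H$ is at least $\frac12M^{-4}I$ on the null space of $J_{\mathcal A}$. Suppose that $K(v^\circ)(u,z)=(a,a')$, and let $u_0$ be the least-norm solution of $J_{\mathcal A}u_0=a'$. Then
$$\|u_0\|\le\|a'\|/\delta,\qquad\|u-u_0\|\le2M^4(\|a\|+M\|u_0\|),\qquad\|z\|\le(\|a\|+M\|u\|)/\delta.$$
Hence $\|K(v^\circ)^{-1}\|\le\delta^{-3}$.

On the ball $\mathcal U$ of radius $\delta^6$ about $v^\circ$, the norm and Lipschitz constant of $K$ are at most $1/\delta$. The map $v\mapsto v-K(v^\circ)^{-1}\Psi(v)$ has Lipschitz constant at most $\delta^2$ on $\mathcal U$ and moves $v^\circ$ by at most $\delta^8$. It therefore has a fixed point $v^*$, and $\|v^*-v^\circ\|\le2\delta^8$.

At $v^*$, the rank, multiplier and constraint margins are at least $\delta/2$. The matrix $K$ is nonsingular throughout $\mathcal U$, so its inertia is constant, and the reduced Hessian at $v^*$ is positive definite. The inverse of the reduced Hessian has norm at most $\|K(v^*)^{-1}\|\le2\delta^{-3}$. Thus $x^*$ has margin $\delta^3/2\ge\Lambda^{-3d}$.

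Suppose that $\Delta=\|v-v^*\|\le\delta^7$. Then $v\in\mathcal U$ and $\mu^R\le\Delta/\delta$, so the matrix in (2.4) has an inverse of norm at most $2\delta^{-3}$. The next error is at most
$$2\delta^{-3}\Big(\frac{\Delta^2}{2\delta}+\mu^R\Delta\Big)\le\delta^{-5}\Delta^2.$$
The initial error is at most $3\delta^8$. The stated rate follows by induction. ∎

### 5.3. Proof of Theorem 3.1

Phase 1 has at most $T\le\mu^{-8}$ stages. Each uses at most $T+\mu^{-22}+1$ evaluations, so the total is at most $\mu^{-32}=\Lambda^{240d}$. The arithmetic per evaluation is polynomial in $m$ and $n$.

In the forward model, exclude the exceptional event of Lemma 3.3. Also exclude the events (3.4) for the sets in Lemma 3.4 and Theorem 5.1. For part (ii), exclude the event of Lemma 3.5 as well. These have total probability at most $2\Lambda^{-2}+d/M\le3\Lambda^{-2}$. By Lemma 3.2, their union has probability at most $4\Lambda^{-2}$ for Algorithm 2.1.

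Two further events are excluded directly. The event $\|\theta\|>\Lambda^2$ has probability at most $2\Lambda^{-2}$, by Markov's inequality. The event that some $c_i(x_0;\theta)$ lies in $[-2\gamma,0]$ has probability at most $m\gamma/\sigma\le\Lambda^{-2}$. The total is less than $1/\Lambda$.

Suppose that none of these events occurs and that $\theta$ is confined. Lemmas 3.1 and 3.4 give
$$\|\nabla\Phi_\theta(x_\tau)\|\le\omega,\qquad\nabla^2\Phi_\theta(x_\tau)\succeq M^{-4}I.$$
On the ball of radius $5M^4\omega$ about $x_\tau$, the Hessian is at least $\frac12M^{-4}I$. The minimizer $x^\circ$ of $\Phi_\theta$ over this ball is therefore interior, and $\|x^\circ-x_\tau\|\le2M^4\omega$.

It follows that $(x^\circ,\theta)$ is a stationary pair with $\|x^\circ-\bar x_j\|\le Mr_j$ for every $j$. It lies in none of the sets of Theorem 5.1, and so satisfies (5.1). Lemma 5.1 now proves part (i).

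Under the hypotheses of part (ii), we have $c_i(x_0;\theta)<-2\gamma$ for all $i$. By (3.2), each of these values changes by at most $\gamma+2\Lambda^{-9}$ when $\theta$ is replaced by $\theta_0$. Hence $c(x_0;\theta_0)\le0$. The event of Lemma 3.5 has been excluded, so $c_i(x_\tau;\theta)<2\mu$ for all $i$.

For $i\notin\mathcal A$ this forces $c_i(x_\tau;\theta)<-\delta_*/2$, and thus $c_i(x^*;\theta)<0$. For $i\in\mathcal A$ we have $c_i(x^*;\theta)=0$. Therefore $x^*$ is feasible. ∎

## 6. Nonconvex Quadratic Programming

The hardness of nonconvex QP is the reason for convexifying the subproblem in [15]. For this class, both confinement and a feasible starting point can be dispensed with. Consider
$$\underset x{\text{minimize}}\ \ \tfrac12x^TH_0x+(g_0+\xi)^Tx\quad\text{subject to}\quad(A_0+A)x+b_0+b\le0.\tag{6.1}$$
The entries of $H_0$, $g_0$, $A_0$ and $b_0$ lie in $[-1,1]$. The symmetric matrix $H_0$ may be indefinite and is not perturbed.

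**Corollary 6.1.** *Let $\theta$ satisfy Assumption 3.1, and let $0<\eta\le\frac12$. There is a randomized algorithm for* (6.1) *that uses $(mn/(\sigma\eta))^{O(d)}$ real arithmetic operations and has the following property. Outside an event of probability at most $\eta$, it returns an exact strict local minimizer whenever the feasible region is nonempty and bounded.*

**Proof.** Let $\Gamma=\lceil\max\{m,n,d,1/\sigma,1/\eta\}\rceil$. Run Algorithm 2.1 with
$$x_0=0,\qquad R=\Gamma^{10},\qquad\Lambda=\Gamma^{22},\qquad Y=\Lambda^{10}.$$
Assumption 3.2 holds. Except with probability $2\Gamma^{-2}$, we have $\|\theta\|\le\Gamma^2$.

Let $a_i^T$ be the rows of $A_0+A$. If the feasible region is nonempty and bounded, the origin is interior to their convex hull. Its distance from the boundary is
$$\vartheta=\min_{\|u\|=1}\max_ia_i^Tu.$$
Write $a_i=a_i'+z$, where $z$ is the mean of the Gaussian parts of the rows. Then $z$ has distribution $N(0,\sigma^2I/m)$ and is independent of the convex hull $\mathcal K$ of the $a_i'$.

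If $0<\vartheta\le t$, then $-z$ lies in $\mathcal K$ and leaves it after a step of length $2\sqrt n\,t$ in one of the $2n$ signed coordinate directions. For a fixed direction, such points form an interval of length at most $2\sqrt n\,t$ on each parallel line. Therefore
$$\mathbb P\{0<\vartheta\le\Gamma^{-6}\}\le2n^{3/2}\sqrt m\,\Gamma^{-6}/\sigma\le2\Gamma^{-3}.$$

If $\vartheta>\Gamma^{-6}$, then $\max_ic_i(x;\theta)\ge\Gamma^4-2\Gamma^2$ for $\|x\|\ge R$. Also $F_\theta(0)\le2Y\Gamma^3$, and the objective is at least $-2\Lambda$ for $\|x\|\le R+1$. Hence the instance is confined and its feasible region lies in the ball of radius $R$. Except with probability $1/\Lambda$, Theorem 3.1(i) gives a nondegenerate minimizer $x^*$ of $F_\theta$.

Adding $\Gamma^{-4}$ to each $b_i$ can only shrink the feasible region, and changes the distribution of $\theta$ by at most $\Gamma^{-2}$ in total variation. So, except with probability $\Gamma^{-2}$, a feasible instance has a point $x'$ with $c_i(x';\theta)\le-\Gamma^{-4}$ for all $i$. As $y^*\ge0$ and $c(x^*;\theta)^Ty^*\ge0$,
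$$\Gamma^{-4}\sum_iy_i^*\le\big(c(x^*;\theta)-c(x';\theta)\big)^Ty^*=-(g(x^*)+\xi)^T(x^*-x')\le4\Lambda^2.$$
Thus every $y_i^*<Y$, and $x^*$ is feasible. The exceptional probabilities sum to at most $1/\Gamma\le\eta$.

Finally, $\Psi$ is affine for (6.1), so one step of (2.4) with $\mu^R=0$ gives $x^*$ exactly. The operation count follows from Theorem 3.1 and $d=O(n)$. ∎

## 7. Summary and Future Work

Under Gaussian affine perturbation, with bounded derivatives and a confined level set, the work needed to reach quadratic convergence of stabilized SQP is almost quasi-polynomial. No constraint qualification is required. The limit minimizes the $\ell_1$ penalty function locally. With a polynomially large penalty parameter, it is a strict local minimizer of the perturbed program for inequality constraints with a feasible start, and for quadratic programs over a polytope.

Several questions remain open.

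- The exponent comes from $O(\log\log n)$ rounds, each of which multiplies the logarithm of the required resolution by $O(\log n)$. We do not know whether a quasi-polynomial bound holds in this generality.
- The $q^2$ conditions in Theorem 4.2(ii) rely on perturbing every entry of the Jacobian. The proof does not cover perturbations that preserve sparsity or simple bounds.
- For nonlinear problems with equality constraints or an infeasible start, the minimizer found may be infeasible.
- Phase 1 is designed for the analysis. Nothing here bounds the smoothed complexity of the line-search method of [15] itself.
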